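\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}

\title{Sharp Limits on the Decay Rate Certified for\\ LMI-Based Reset Unknown Input Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosseini et al.\ design a Reset Unknown Input Observer (R-UIO) around a given base observer of order $n$ by solving three matrix inequalities. This paper gives sharp limits on the decay rate that these inequalities can certify. The decisive constraint is the well-posedness inequality, which requires each jump to leave the jump sector. For a reset that reads $r<n$ output errors, a majorization condition on the base poles is necessary for feasibility. For every cyclic base matrix it is also sufficient for an open set of output maps. If $r=1$, it reduces to one scalar inequality, which is exact for every observable pair. The certified rate can then approach, but never reach, the mean rate of the base modes. For outputs in general position and target rates at least that of the fastest base mode, two explicit inequalities decide feasibility, and well-posedness changes them by replacing $r$ with $\lfloor r/2\rfloor$ in one term. Moreover, the original vertex-based reset law stays inactive for an arbitrarily long time when the polytope of initial errors is close enough to a ball centered at the origin. A weaker well-posedness inequality and a summed vertex law remove both obstructions.
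\end{abstract}

\noindent\textbf{\textit{Keywords---}} Reset Observer, Unknown Input Observer, Well-Posedness, Majorization, Performance Limits

\section{Introduction}

An Unknown Input Observer (UIO) estimates the state of a plant in such a way that unmeasured inputs do not affect the estimation error. For linear plants, the existence conditions and the parametrization of full-order UIOs are classical \cite{darouach}. The error obeys a linear equation, so its decay rate is fixed by the slowest observer pole.

Reset elements, which go back to Clegg \cite{clegg}, alter a linear transient by means of state jumps. To prevent endless jumping, one usually asks that the reset map send the jump set into the flow set, or one adds a timer \cite{nesic}. Well-posedness is studied in its own right in \cite{banos}. Particular stable reset loops are known to have no quadratic Lyapunov function, see \cite{dellarossa} and its references. Such examples do not tell how much a quadratic design can achieve when the reset map and the jump set are both free.

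Resets have also been applied to observers \cite{paesa}. Hosseini, Khayatian, Karimaghaee, Fiacchini and Dav\'o \cite{source} introduced the Reset UIO (R-UIO), which is the closest earlier work. They fix a base observer and obtain a reset matrix and a quadratic jump sector from two Linear Matrix Inequalities (LMIs), using a grid for the scalar parameters. A third inequality, for well-posedness, is tested afterwards, and they note that the test may fail. The observer is implemented by propagating the vertices of a polytope of initial errors and resetting only when all of them are in the sector. They leave the stability of less conservative laws open. A nonlinear extension appears in \cite{sequel}, and a recent residual-triggered design with a projection reset in \cite{kant}. These works give sufficient conditions. To the author's knowledge, it has not been determined which decay rates the three inequalities can certify.

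This paper addresses that question. Let $n$ be the observer order and $r<n$ the number of independent output errors read by the reset.
\begin{itemize}
\item Theorem \ref{th:main} gives a necessary condition in terms of $r$ and the base poles. For every cyclic base matrix it is sufficient for an open set of output maps, so it cannot be strengthened without further information on the outputs.
\item Theorem \ref{th:one} gives the exact feasibility region for every observable pair with $r=1$. The supremum of the certified rates is the mean rate of the base modes, whereas the first two inequalities alone allow any rate.
\item Theorem \ref{th:half} and Corollary \ref{cor:threshold} show that this mean is an upper bound whenever the jump contraction factor is at most $(n-r)/(n-r+\lfloor r/2\rfloor)$. In general position the bound is sharp at this threshold, and every rate is feasible above it. Other shapes of jump set do not avoid the bound (Corollary \ref{cor:sets}).
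\item Theorem \ref{th:silent} shows that the all-vertex law can be inactive for arbitrarily long, and in some cases forever. Theorem \ref{th:sum} gives a well-posed law that realizes every rate allowed by the first two inequalities.
\end{itemize}
The rate limits concern what a quadratic Lyapunov function certifies. Individual trajectories may decay faster. Theorems \ref{th:silent} and \ref{th:sum} concern the trajectories themselves.

Several ingredients have precedents. The proofs use Fan's eigenvalue inequality \cite{fan}. Lemma \ref{lem:basis} is a variant, with a prescribed subspace, of its converse by Amir-Mo\'ez and Horn \cite{horn}, and its hypothesis has the form of the dimension conditions in \cite{bcct}. The first two design inequalities are a continuous-time relative of the modified Riccati inequality of \cite{sinopoli}, and they serve here as a benchmark. The mean of the poles is also the limit in stabilization by rotation \cite{crauel}, where the control leaves the trace unchanged. Resets can contract volume, so the cause here is different. Passing from an LMI certificate to an open-loop schedule has a counterpart for switched systems in \cite{fgj}.

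Section \ref{sec:uio} recalls the observer and states the problem. Section \ref{sec:limits} derives the limits, first with full-state and then with partial state measurement. Section \ref{sec:example} treats the example of \cite{source}, and Section \ref{sec:conclusion} concludes.

\section{Conventional UIO (C-UIO) and Reset UIO (R-UIO)}\label{sec:uio}

The plant and its full-order C-UIO are
\[
\dot x=Ax+Bu+Dv,\quad y=Cx,\qquad\qquad \dot Z=NZ+Gu+Ly,\quad \hat x=Z-Ey.
\]
Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, the input $v\in\mathbb R^m$ is unknown, and $\rank CD=m$. The observer matrices satisfy
\[
M=I+EC,\quad MD=0,\quad N=MA-KC,\quad G=MB,\quad L=K(I+CE)-MAE,
\]
and $N$ is Hurwitz. The R-UIO of \cite{source} adds jumps, under which $e=\hat x-x$ obeys
\begin{equation}\label{eq:error}
\dot e=Ne,\qquad e^+=He,\qquad H=I+(I-A_R)EC,
\end{equation}
where $A_R$ is a free matrix. Put $r=\rank EC$ and $\cK=\ker EC$, and let $C_r\in\mathbb R^{r\times n}$ have kernel $\cK$. The matrices $H$ in \eqref{eq:error} are exactly those that act as the identity on $\cK$. They will be called \emph{admissible}. One has $m\le r\le p$, and the standard choice $E=-D(CD)^+$ gives $r=m$. Throughout, $1\le r<n$.

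\begin{remark}
Every pair $(N,C_r)$ with $N$ Hurwitz comes from a UIO. Take $A=N$, $C=\left[\begin{smallmatrix}C_r\\ C_rN\end{smallmatrix}\right]$, any $D$ with $C_rD=I$, $E=[-D\ \ 0]$ and $K=[0\ \ {-D}]$.
\end{remark}

The design uses $V(e)=e^TPe$ and the jump sector $\{e: f(e)\le0\}$, where $f(e)=e^TFe$. After a Schur complement and a rescaling of $F$, the conditions of \cite[Theorem 1]{source} read
\begin{subequations}\label{eq:lmi}
\begin{align}
N^TP+PN+\lambda_fP+\rho F&<0,\label{eq:a}\\
H^TPH&\le\lambda_jP+F,\label{eq:b}\\
H^TFH+\tau_wF&>0.\label{eq:c}
\end{align}
\end{subequations}
Here $\lambda_f>0$ is the certified decay rate of $V$ during flow, $\lambda_j\in(0,1]$ is the contraction factor at jumps, and $\rho=\tau_f/\tau_j>0$ is the ratio of two multipliers of \cite{source}. The well-posedness inequality is \eqref{eq:c}.

The triple $(\lambda_f,\lambda_j,\rho)$ is called \emph{feasible} for $(N,C_r)$ if \eqref{eq:lmi} holds for some $P=P^T>0$, $F=F^T$, $\tau_w>0$ and admissible $H$. The problem is to find the feasible triples.

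Let $\sigma_1\le\dots\le\sigma_n$ be the numbers $-2\operatorname{Re}z$, where $z$ runs through the eigenvalues of $N$ with multiplicity. Their mean is $\bar\sigma=-2\tr N/n$. Without resets, the supremum of the certified rates is $\sigma_1$. Define
\[
\Xi=\lambda_jI-\frac{2N+\lambda_fI}{\rho},\qquad b_i=\lambda_j+\frac{\sigma_i-\lambda_f}{\rho},
\]
so that $b_1\le\dots\le b_n$ are the real parts of the eigenvalues of $\Xi$. Feasibility does not depend on the basis of $\mathbb R^n$. In a basis with $P=I$, conditions \eqref{eq:a} and \eqref{eq:b} become
\begin{equation}\label{eq:sandwich}
H^TH\le R<\Sym\Xi,\qquad R=\lambda_jI+F,
\end{equation}
where $\Sym X=(X+X^T)/2$.

Three standard facts are used.
\begin{itemize}
\item \emph{Fan's inequality} \cite{fan}. The sum of the $\ell$ smallest eigenvalues of $\Sym\Xi$ is at most $b_1+\dots+b_\ell$.
\item \emph{Finsler's lemma.} If $S_1\ge0$ and the symmetric matrix $S_2$ is positive definite on $\ker S_1$, then $S_1+\tau S_2>0$ for all small $\tau>0$.
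\item \emph{The S-lemma} \cite{polik}. Let $f,g$ be quadratic forms, and let $f$ take a negative value. If $g\ge0$ wherever $f\le0$, then $g+\tau f\ge0$ for some $\tau\ge0$.
\end{itemize}
A matrix is \emph{cyclic} if its minimal and characteristic polynomials agree, for instance if its eigenvalues are distinct. A cyclic matrix has finitely many invariant subspaces. All subspaces below are real.

\section{Limits of the R-UIO}\label{sec:limits}

\subsection{Limits with full-state measurement}

By \eqref{eq:sandwich}, a fast design needs a small matrix $R$. The smallest spectra that $R$ can have are described by the following lists, in which $c^{[k]}$ denotes $k$ copies of $c$.

\begin{definition}
A \emph{profile} is a nondecreasing list of $n$ numbers of the form
\begin{equation}\label{eq:profile}
\pi=\Big(0^{[a]},\ \mu_1,\dots,\mu_s,\ \lambda_j^{[a]},\ 1^{[n-r-s]},\ \frac{\lambda_j}{\mu_s},\dots,\frac{\lambda_j}{\mu_1}\Big),
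\end{equation}
where $a,s\ge0$ are integers, $2a+s=r$, $r+s\le n$ and $0<\mu_1\le\dots\le\mu_s\le\lambda_j$. The notation $\pi\prec b$ means that
\[
\pi_1+\dots+\pi_\ell<b_1+\dots+b_\ell\qquad\text{for all }\ell=1,\dots,n.
\]
\end{definition}

Put $q=\lfloor r/2\rfloor$. The choice $a=q$, with $\mu_1=\lambda_j$ if $r$ is odd, gives the \emph{flat profile}
\[
\pi^0=\big(0^{[q]},\ \lambda_j^{[r-q]},\ 1^{[n-r]}\big).
\]
Since $\mu+\lambda_j/\mu\ge1+\lambda_j$ for $0<\mu\le\lambda_j$, the flat profile has the least sum:
\begin{equation}\label{eq:leastsum}
\sum_i\pi_i\ \ge\ (r-a)\lambda_j+n-r\ \ge\ (r-q)\lambda_j+n-r\ =\ \sum_i\pi_i^0 .
\end{equation}

\begin{lemma}\label{lem:spectrum}
Let $P=I$, let $\cW\supseteq\im(H-I)$ have dimension $r$, and let $\Pi$ be the orthogonal projector onto $\cW^\perp$. Then \eqref{eq:b} implies $R\ge\Pi$. If $R\ge\Pi$ and \eqref{eq:c} hold, then:
\begin{enumerate}
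\item[(i)] $F$ has at most $\min\{r,n/2\}$ nonpositive eigenvalues;
\item[(ii)] the eigenvalues $\varrho_1\le\dots\le\varrho_n$ of $R$ satisfy $\varrho_i\ge\pi_i$ for all $i$, for some profile $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $\Pi H=\Pi$ it follows that $H^TH\ge H^T\Pi H=\Pi$. This gives the first claim.

Let $k$ be the number of nonpositive eigenvalues of $F$. Expanding both sides shows that
\begin{equation}\label{eq:identity}
(1+\tau_w)\big[f(He)+\tau_wf(e)\big]=f(He+\tau_we)+\tau_wf(He-e).
\end{equation}
Take a $k$-dimensional subspace on which $f\le0$. Its preimage under $H+\tau_wI$ has dimension at least $k$. For every nonzero $e$ in this preimage, \eqref{eq:c} and \eqref{eq:identity} give $f(He-e)>0$. Hence $H-I$ is injective on the preimage, and $f$ is positive definite on a $k$-dimensional subspace $\mathcal X\subseteq\cW$. Thus $k\le r$ and $k\le n-k$, which is (i).

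The definition of $k$ and the bound $R\ge\Pi$ give
\begin{equation}\label{eq:easy}
\varrho_i\ge0\ \text{ for all }i,\qquad \varrho_i>\lambda_j\ \text{ for }i>k,\qquad \varrho_i\ge1\ \text{ for }i>r.
\end{equation}
If $k\le q$, this proves (ii) with $\pi=\pi^0$.

Suppose that $k>q$, and put $a=r-k$ and $s=2k-r$. Then $2a+s=r$ and $r+s=2k\le n$. Let the columns of $U_1$ and $U_2$ be orthonormal bases of $\mathcal X$ and $\cW^\perp$. Define
\[
\Delta=R-\Pi\ge0,\qquad \Omega=U_1^T\Delta U_1>\lambda_jI,\qquad J=\sqrt{\lambda_j}\,\Delta U_1\Omega^{-1},\qquad \Gamma=U_2^TJ.
\]
The matrix $\Delta^{1/2}U_1\Omega^{-1}U_1^T\Delta^{1/2}$ is an orthogonal projector. Therefore
\[
JJ^T\le\Delta U_1\Omega^{-1}U_1^T\Delta\le\Delta,\qquad\text{and so}\qquad R\ge[J\ \ U_2][J\ \ U_2]^T.
\]
Also $U_1^TJ=\sqrt{\lambda_j}I$ and $U_1U_1^T+U_2U_2^T\le I$, so that
\[
[J\ \ U_2]^T[J\ \ U_2]\ \ge\ \Theta:=\begin{bmatrix}\lambda_jI+\Gamma^T\Gamma&\Gamma^T\\ \Gamma&I\end{bmatrix}.
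\]
The order of $\Theta$ is $n-a$. Consequently $\varrho_{a+i}$ is at least the $i$-th smallest eigenvalue of $\Theta$.

A singular value decomposition of $\Gamma$ splits $\Theta$ into $\min\{k,n-r\}\ge s$ blocks
\[
\begin{bmatrix}\lambda_j+g^2&g\\ g&1\end{bmatrix},\qquad g\ge0,
\]
and scalar blocks equal to $\lambda_j$ or $1$. Each $2\times2$ block has determinant $\lambda_j$ and an eigenvalue at least $1$. Its eigenvalues are thus $\mu$ and $\lambda_j/\mu$, with $0<\mu\le\lambda_j$. If $\mu_1\le\dots\le\mu_s$ are the $s$ smallest of these numbers $\mu$, then
\[
\varrho_{a+i}\ge\mu_i,\qquad \varrho_{n+1-i}\ge\lambda_j/\mu_i,\qquad i=1,\dots,s.
\]
Since $a+s=k$, the remaining entries of \eqref{eq:profile} are covered by \eqref{eq:easy}.
\end{proof}

The next lemma builds a reset for each profile.

\begin{lemma}\label{lem:model}
For every profile $\pi$ there are a symmetric matrix $R_0$ with eigenvalues $\pi$ and a subspace $\cK_0$ of codimension $r$ with the following property. If, in some basis, $\Sym\Xi>R_0$ and $\cK=\cK_0$, then the triple is feasible. For $\pi=\pi^0$ one can take $R_0=\diag(\pi^0)$, with $\cK_0$ spanned by the last $n-r$ basis vectors.
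\end{lemma}

\begin{proof}
Let $R_0$ and $H$ be block diagonal as follows, where $g_i^2=(1-\mu_i)(\lambda_j-\mu_i)/\mu_i$ and $\epsilon>0$:
\[
\begin{array}{c|ccc}
\text{number of blocks}&a&s&n-r-s\\ \hline\\[-2mm]
R_0&\begin{bmatrix}0&0\\0&\lambda_j\end{bmatrix}&
\begin{bmatrix}\lambda_j&\sqrt{\lambda_j}\,g_i\\ \sqrt{\lambda_j}\,g_i&1+g_i^2\end{bmatrix}&1\\[5mm]
H&\begin{bmatrix}0&0\\ \sqrt\epsilon&0\end{bmatrix}&\begin{bmatrix}0&0\\0&1\end{bmatrix}&1
\end{array}
\]
The $i$-th block of $R_0$ of the second kind has determinant $\lambda_j$ and trace $\mu_i+\lambda_j/\mu_i$. So $R_0$ has eigenvalues $\pi$. The subspace $\cK_0=\ker(H-I)$ has codimension $2a+s=r$ and does not depend on $\epsilon$.

Choose $\epsilon$ with $\Sym\Xi>R_0+\epsilon I$, and set $P=I$ and $F=R_0+(\epsilon-\lambda_j)I$. In each block $H^TH\le R_0+\epsilon I$, so \eqref{eq:sandwich} holds. In each block $F$ is also positive definite on $\im H$ and on $\ker H$. Thus $H^TFH\ge0$, its kernel is $\ker H$, and Finsler's lemma gives \eqref{eq:c}. For the flat profile $R_0$ is diagonal, and a permutation of the coordinates gives the last claim.
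\end{proof}

The first two kinds of block show the two ways of paying for well-posedness. The first kind removes nearly all the error in one direction, but it spends a second output direction on a place to land outside the sector. The second kind uses one output direction, but it pairs the small eigenvalue $\mu_i$ with the large eigenvalue $\lambda_j/\mu_i$.

It remains to find the basis required by Lemma \ref{lem:model}.

\begin{lemma}\label{lem:basis}
Let $\Psi\in\mathbb R^{n\times n}$ be cyclic, let $C_0\in\mathbb R^{d\times n}$ have rank $d$, and let $w_1\ge\dots\ge w_d\ge0$. Suppose that
\begin{equation}\label{eq:trace}
\tr(\Psi|_{\cU})<\sum_{i=1}^{\dim C_0\cU}w_i
\end{equation}
for every $\Psi$-invariant subspace $\cU\ne\{0\}$. Then $\Sym\Psi<\diag(w_1,\dots,w_d,0,\dots,0)$ in some basis whose last $n-d$ vectors span $\ker C_0$.
\end{lemma}

\begin{proof}
Multiply $C_0$ on the left by a generic invertible matrix, and let $O_i$ consist of the first $i$ rows of the result. There are finitely many invariant subspaces, so one can arrange that $\dim O_i\cU=\min\{i,\dim C_0\cU\}$ for all $i$ and $\cU$. Put $\delta_i=w_i-w_{i+1}$, with $w_{d+1}=0$. The right side of \eqref{eq:trace} is then $\sum_i\delta_i\dim O_i\cU$. From now on only indices with $\delta_i>0$ are kept.

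It suffices to find symmetric $P$ and $Q_i$ such that
\begin{equation}\label{eq:primal}
P>0,\qquad P-O_i^TQ_iO_i>0,\qquad \sum_i\delta_iO_i^TQ_iO_i-\Sym(P\Psi)>0.
\end{equation}
Indeed, take a $P$-orthonormal basis whose last $n-i$ vectors span $\ker O_i$, for all $i\le d$. In this basis $O_i^TQ_iO_i\le\diag(I_i,0)$, and the last inequality in \eqref{eq:primal} gives the claim.

Suppose that \eqref{eq:primal} has no solution. Its left sides range over a linear space that misses the open cone of positive definite tuples. By separation, this space is orthogonal to a nonzero positive semidefinite tuple $(S,(\delta_iS_i)_i,X)$. Collecting the coefficients of $Q_i$ and of $P$ gives
\begin{equation}\label{eq:dual}
O_iS_iO_i^T=O_iXO_i^T,\qquad S+\sum_i\delta_iS_i=\Sym(\Psi X).
\end{equation}
The second equation forces $X\ne0$. If $X\xi=0$, it gives first $S\xi=S_i\xi=0$ and then $X\Psi^T\xi=0$. So $\cU=\im X$ is $\Psi$-invariant and contains the ranges of $S$ and $S_i$.

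Write $X=JJ^T$ with $J$ of full column rank, $\Psi J=J\hat\Psi$ and $S_i=J\hat S_iJ^T$. Then $\Sym\hat\Psi\ge\sum_i\delta_i\hat S_i$. By the first equation in \eqref{eq:dual}, the compression of $\hat S_i\ge0$ to the row space of $O_iJ$ is the identity. Hence $\tr\hat S_i\ge\dim O_i\cU$, and
\[
\tr(\Psi|_{\cU})=\tr\hat\Psi\ge\sum_i\delta_i\dim O_i\cU .
\]
This contradicts \eqref{eq:trace}.
\end{proof}

The main result follows from the three lemmas.

\begin{theorem}\label{th:main}
If $(\lambda_f,\lambda_j,\rho)$ is feasible for $(N,C_r)$, then $\pi\prec b$ for some profile $\pi$. Conversely, if $N$ is cyclic and $\pi\prec b$ for some profile $\pi$, then the triple is feasible for all $C_r$ in a nonempty open subset of $\mathbb R^{r\times n}$.
\end{theorem}

\begin{proof}
Given a solution, pass to a basis with $P=I$. Since $\rank(H-I)\le r$, Lemma \ref{lem:spectrum} applies. Together with \eqref{eq:sandwich} and Fan's inequality, it gives
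\[
\sum_{i\le\ell}\pi_i\le\sum_{i\le\ell}\varrho_i<\sum_{i\le\ell}b_i,\qquad \ell=1,\dots,n.
\]

For the converse, use Lemma \ref{lem:basis} with $C_0=I$, $\Psi=\pi_nI-\Xi$ and $w_i=\pi_n-\pi_i$. Its hypothesis holds, because an invariant subspace of dimension $\ell$ satisfies
\[
\tr(\Psi|_{\cU})\le\sum_{i\le\ell}(\pi_n-b_i)<\sum_{i\le\ell}w_i.
\]
So $\Sym\Xi>\diag(\pi)$ in some basis, and $\Sym\Xi>R_0$ after a further orthogonal change of basis. By Lemma \ref{lem:model}, the triple is feasible when $\ker C_r=\cK_0$.

Adding a small positive multiple of $P$ to $F$ makes all three inequalities strict. Write $H=I+L_rC_r$ and keep $L_r$ fixed. The inequalities then persist under small changes of $C_r$.
\end{proof}

For each value of $a$, the condition $\pi\prec b$ is convex in the at most $r$ scalars $\mu_i$. When $r=1$, as happens for one unknown input and $E=-D(CD)^+$, it can be solved explicitly.

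\begin{theorem}\label{th:one}
Let $r=1$, and put
\[
\alpha=\sum_i\max\{1-b_i,0\},\qquad \beta=\sum_i\max\{b_i-1,0\}.
\]
Every feasible triple satisfies
\begin{equation}\label{eq:one}
(1-\alpha)(1+\beta)>\lambda_j
\end{equation}
and $\lambda_f<\bar\sigma$. If $(C_r,N)$ is observable, then \eqref{eq:one} is also sufficient, and every $\lambda_f\in(0,\bar\sigma)$ is feasible with $\lambda_j=1$ and $\rho$ large enough.
\end{theorem}

\begin{proof}
The profiles are $(\mu,1^{[n-2]},\lambda_j/\mu)$ with $0<\mu\le\lambda_j$. The relation $\pi\prec b$ reads
\begin{equation}\label{eq:onesums}
\sum_{i\le\ell}(1-b_i)<1-\mu\quad(1\le\ell<n),\qquad (1-\alpha)+(1+\beta)>\mu+\lambda_j/\mu.
\end{equation}
Assume \eqref{eq:onesums}. Since $\lambda_j/\mu\ge1$, the first inequality also holds for $\ell=n$. The number $\alpha$ is zero or one of these partial sums, so $1-\alpha\ge\mu$. Thus $(1-\alpha-\mu)(1+\beta-\mu)\ge0$, which gives
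\[
(1-\alpha)(1+\beta)\ge\mu(2-\alpha+\beta)-\mu^2>\lambda_j.
\]
Conversely, \eqref{eq:one} implies \eqref{eq:onesums} with $\mu=\lambda_j/(1+\beta)$. So \eqref{eq:one} is equivalent to the condition of Theorem \ref{th:main}. By \eqref{eq:leastsum}, that condition gives $\sum_ib_i>\lambda_j+n-1\ge n\lambda_j$, that is, $\lambda_f<\bar\sigma$.

Now let $(C_r,N)$ be observable and assume \eqref{eq:one}. Then $N$ is cyclic and its observable rows are dense. By Theorem \ref{th:main}, the triple is feasible for some observable row $c$. The rows $c,cN,\dots,cN^{n-1}$ form a basis, so $C_r=cT$ for a polynomial $T$ in $N$. The observability matrices of $C_r$ and $c$ differ by the factor $T$, so $T$ is invertible. The change of basis $T$ takes $(N,c)$ to $(N,C_r)$, and the triple is feasible for the latter pair.

Finally, for $\lambda_j=1$ the left side of \eqref{eq:one} is $1+n(\bar\sigma-\lambda_f)/\rho+O(\rho^{-2})$ as $\rho\to\infty$. This proves the last claim.
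\end{proof}

\noindent\textbf{Illustrative example:} For $N=\diag(-1,-5)$ and $C_r=[1\ \ 1]$, resets raise the supremum of the certified rates from $2$ to exactly $6$. For $N=\left[\begin{smallmatrix}-0.1&1\\-1&-0.1\end{smallmatrix}\right]$ and $C_r=[1\ \ 0]$ one has $\sigma_1=\bar\sigma=0.2$. In this case no choice of reset matrix, sector and multipliers improves the certified rate.

\medskip
For a prescribed $C_r$ of any rank, the following notion is used.

\begin{definition}
The pair $(N,C_r)$ is in \emph{general position} if $N$ is cyclic and $\dim C_r\cU=\min\{r,\dim\cU\}$ for every $N$-invariant subspace $\cU$.
\end{definition}

For cyclic $N$ this holds for an open dense set of matrices $C_r$. For $r=1$ it is equivalent to observability.

\begin{theorem}\label{th:half}
For every pair $(N,C_r)$, a feasible triple satisfies
\begin{equation}\label{eq:two}
\lambda_f-\sigma_1<\rho\lambda_j,\qquad
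n(\lambda_f-\bar\sigma)<\rho\Big(\Big\lfloor\frac r2\Big\rfloor\lambda_j-(n-r)(1-\lambda_j)\Big).
\end{equation}
If the pair is in general position, every triple with $\pi^0\prec b$ is feasible. If in addition $\lambda_f\ge\sigma_n$, then \eqref{eq:two} is necessary and sufficient for feasibility.
\end{theorem}

\begin{proof}
The inequalities \eqref{eq:two} say that $b_1>0$ and $\sum_ib_i>\sum_i\pi_i^0$. They follow from Theorem \ref{th:main} and \eqref{eq:leastsum}.

Assume general position and $\pi^0\prec b$. Use Lemma \ref{lem:basis} with $C_0=C_r$, $\Psi=I-\Xi$ and $w_i=1-\pi_i^0$ for $i\le r$. For an invariant subspace of dimension $\ell$,
\[
\tr(\Psi|_{\cU})\le\sum_{i\le\ell}(1-b_i)<\sum_{i\le\ell}(1-\pi_i^0)=\sum_{i\le\min\{r,\ell\}}w_i ,
\]
so \eqref{eq:trace} holds. Hence $\Sym\Xi>\diag(\pi^0)$ in a basis whose last $n-r$ vectors span $\cK$, and Lemma \ref{lem:model} gives feasibility.

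Now let $\lambda_f\ge\sigma_n$ and assume \eqref{eq:two}. Then $0<b_i\le\lambda_j$ for all $i$. The differences $b_i-\pi_i^0$ are positive for $i\le q$ and nonpositive for $i>q$, and their total is positive. So all their partial sums are positive, which means $\pi^0\prec b$.
\end{proof}

\begin{remark}\label{rem:benchmark}
The cost of \eqref{eq:c} can now be isolated. If only \eqref{eq:a} and \eqref{eq:b} are imposed, the bound $R\ge\Pi$ and Fan's inequality give $(0^{[r]},1^{[n-r]})\prec b$. In general position this is also sufficient: use Lemma \ref{lem:basis} as above with all $w_i=1$, and take $P=I$, $H=\diag(0,I_{n-r})$ and $F=H-\lambda_jI$. For $\lambda_f\ge\sigma_n$ the resulting condition is \eqref{eq:two} with $r$ in place of $\lfloor r/2\rfloor$. In particular, an observable pair with $r=1$ admits every rate $\lambda_f$ until \eqref{eq:c} is added.
\end{remark}

\begin{corollary}\label{cor:threshold}
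Let
\[
\lambda^*=\frac{n-r}{n-r+\lfloor r/2\rfloor}.
\]
For every pair $(N,C_r)$, a feasible triple with $\lambda_j\le\lambda^*$ has $\lambda_f<\bar\sigma$. For a pair in general position, the triple is feasible for all large $\rho$ if $\lambda_j=\lambda^*$ and $\lambda_f<\bar\sigma$, or if $\lambda^*<\lambda_j\le1$ and $\lambda_f$ is arbitrary.
\end{corollary}

\begin{proof}
The factor multiplying $\rho$ in the second inequality of \eqref{eq:two} is positive exactly when $\lambda_j>\lambda^*$. This gives the first claim. Since lowering $\lambda_f$ preserves feasibility, Theorem \ref{th:half} also gives the case $\lambda_j>\lambda^*$.

Let $\lambda_j=\lambda^*$ and $\lambda_f<\bar\sigma$. The case $r=1$ is in Theorem \ref{th:one}. For $r\ge2$ one has $q\ge1$ and $\lambda^*<1$. As $\rho\to\infty$, the $\ell$-th partial sum of $b-\pi^0$ tends to $\min\{\ell,q\}\lambda^*$ if $\ell\le r$, and to $(n-\ell)(1-\lambda^*)$ if $\ell\ge r$. These limits are positive for $\ell<n$. The last partial sum equals $n(\bar\sigma-\lambda_f)/\rho>0$. So $\pi^0\prec b$ for large $\rho$.
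\end{proof}

The bound $\bar\sigma$ is caused neither by the quadratic shape of the sector nor by the multipliers.

\begin{corollary}\label{cor:sets}
Let $V(e)=e^TPe$ with $P>0$, let $H$ be admissible, and let $\lambda_j\le\lambda^*$. Let $\cJ\subseteq\mathbb R^n$ be any set containing $0$. Suppose that $\dot V<-\lambda_fV$ along $\dot e=Ne$ outside $\cJ$, and that $V(He)\le\lambda_jV(e)$ and $He\notin\cJ$ for all $e\in\cJ\setminus\{0\}$. Then $\lambda_f\le\bar\sigma$.
\end{corollary}

\begin{proof}
Take $P=I$ and put $F_0=-(N+N^T+\lambda_fI)$, with quadratic form $f_0$. The claim is that $\tr F_0\ge0$, so assume that $f_0$ takes a negative value. If $e\ne0$ and $f_0(e)\le0$, then $e\in\cJ$. Hence $|He|^2\le\lambda_j|e|^2$ and $f_0(He)>0$. By compactness, $f_0(He)\ge\epsilon|e|^2$ on this cone for some $\epsilon>0$.

The S-lemma now gives \eqref{eq:c} for $F_0$, where $\tau_w$ can be taken positive because the inequality is strict. It also gives $H^TH\le\lambda_jI+\tau F_0$ for some $\tau\ge0$. Let $\cW$ and $\Pi$ be as in Lemma \ref{lem:spectrum}. If $\tau>0$, then
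\begin{equation}\label{eq:lossless}
\lambda_jI+\tau F_0\ge\Pi .
\end{equation}
If $\tau=0$, then $\lambda_j=1$, because $H$ fixes $\cK\ne\{0\}$, and $H$ is a contraction. A contraction and its transpose have the same fixed vectors, so $\cW^\perp\subseteq\ker(H-I)$. On this kernel $F_0$ is positive definite by \eqref{eq:c}. Finsler's lemma then gives \eqref{eq:lossless} with a new, positive $\tau$.

Lemma \ref{lem:spectrum} with $F=\tau F_0$ and \eqref{eq:leastsum} yield $n\lambda_j+\tau\tr F_0\ge\sum_i\pi_i^0\ge n\lambda_j$. The last step uses $\lambda_j\le\lambda^*$.
\end{proof}

\subsection{Limits with partial state measurement}

In practice $e$ is unknown. Following \cite{source}, assume that $e(0)$ lies in a known polytope $\mathcal S$. Let $e_{v_i}(t)$ be the solutions of \eqref{eq:error} that start at its vertices and are reset at the same instants as the observer. By linearity, $e(t)$ is a fixed convex combination of the $e_{v_i}(t)$.

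The only law proved stable in \cite{source} requires $f(e_{v_i})\le0$ for all $i$ at each reset, together with a waiting condition. Call any law with the first requirement an \emph{all-vertex law}. When only a norm bound on $e(0)$ is known, \cite[Remark 2]{source} suggests enclosing the ball in a polytope. The next theorem shows that a tight enclosure disables the resets.

\begin{theorem}\label{th:silent}
Fix a solution of \eqref{eq:lmi}, and let $\mathbb B$ be a closed Euclidean ball of positive radius centered at $0$. For every $T>0$ there is $\eta>0$ such that an all-vertex law makes no reset in $[0,T]$ whenever
\[
\mathbb B\subseteq\mathcal S\subseteq(1+\eta)\mathbb B .
\]
Suppose also that the eigenvalues of $N$ with largest real part are semisimple, and that their number, with multiplicity, exceeds $\min\{r,n/2\}$. Then $\eta$ can be chosen so that no reset ever occurs.
\end{theorem}

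\begin{proof}
By scaling, let $\mathbb B$ be the unit ball. For each unit vector $\xi$, some vertex $w$ has $w^T\xi\ge1$. As $|w|\le1+\eta$, this gives $|w-\xi|\le\delta:=\sqrt{2\eta+\eta^2}$.

Choose $z$ with $f(z)>0$. By \eqref{eq:c}, any nonzero $z\in\cK$ will do. Put
\[
\Phi(t)=e^{\sigma_1t/2}e^{Nt},\qquad z_t=\Phi(t)^{-1}z,\qquad c=\sup_{0\le t\le T}\|\Phi(t)\|\,|z_t|<\infty.
\]
For each $t\le T$, take a vertex $w$ within $\delta$ of $z_t/|z_t|$. Then $|z_t|\Phi(t)w$ is within $c\delta$ of $z$. If $\eta$ is small, independently of $t$, it follows that $f(e^{Nt}w)>0$. So at every $t\le T$ some vertex of the freely flowing polytope is outside the sector, and the first reset cannot occur.

Under the additional hypothesis, Lemma \ref{lem:spectrum}(i) shows that the invariant subspace of the slowest eigenvalues contains a vector $z$ with $f(z)>0$. For this $z$, semisimplicity makes both $\Phi(t)$ and $z_t$ bounded on $[0,\infty)$. The same argument applies with $T=\infty$.
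\end{proof}

Both obstructions can be removed without changing the structure of the observer. Replace \eqref{eq:c} by
\begin{equation}\label{eq:weak}
H^TFH+\tau_wF\ge\epsilon H^TPH\qquad\text{for some }\tau_w\ge0,\ \epsilon>0.
\end{equation}
This condition is implied by \eqref{eq:c}, but it allows a jump to land at the origin. Define
\[
\cV(t)=\sum_iV(e_{v_i}(t)),\qquad \phi(t)=\sum_if(e_{v_i}(t)).
\]
The \emph{summed law} resets as soon as $\phi\le0<\cV$. It uses the sum from the second law of \cite[(42)]{source}, which was proposed there without a stability proof, but it omits the waiting condition.

\begin{theorem}\label{th:sum}
If \eqref{eq:a} and \eqref{eq:b} have a solution with admissible $H$, then for the same triple they have one that also satisfies \eqref{eq:weak}. For every solution of \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:weak}, the summed law has a positive dwell time that does not depend on $\mathcal S$, and
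\begin{equation}\label{eq:decay}
V(e(t))\le e^{-\lambda_ft}\,\lambda_j^{\nu(t)}\,\cV(0)\qquad\text{for all }e(0)\in\mathcal S,\ t\ge0,
\end{equation}
where $\nu(t)$ is the number of resets made so far.
\end{theorem}

\begin{proof}
Define
\[
\mathcal L(\Sigma)=N\Sigma+\Sigma N^T+(\lambda_f-\rho\lambda_j)\Sigma+\rho H\Sigma H^T.
\]
By \eqref{eq:a} and \eqref{eq:b}, the adjoint of $\mathcal L$ maps $P$ to a negative definite matrix. The solution of $\dot\Sigma=\mathcal L(\Sigma)$, $\Sigma(0)=I$, is positive definite, as one sees by iterating the variation of constants formula in the term $\rho H\Sigma H^T$. Hence $\tr(P\Sigma(t))$, and with it $\Sigma(t)$, decays exponentially. The matrix $\bar\Sigma=\int_0^\infty\Sigma(t)\,dt>0$ satisfies $\mathcal L(\bar\Sigma)=-I<0$.

Pass to a basis with $\bar\Sigma=I$, and let $\Pi_{\cK}$ be the orthogonal projector onto $\cK$. From $H\Pi_{\cK}=\Pi_{\cK}$ it follows that $HH^T\ge\Pi_{\cK}$. Therefore
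\[
N+N^T+\lambda_fI+\rho(\Pi_{\cK}-\lambda_jI)<0.
\]
For small $\epsilon>0$, the new choice $P=I$, $H=\Pi_{\cK}$, $F=\Pi_{\cK}+(\epsilon-\lambda_j)I$ satisfies \eqref{eq:a} and \eqref{eq:b}. It satisfies \eqref{eq:weak} with $\tau_w=0$, because $H^TFH=(1-\lambda_j+\epsilon)\Pi_{\cK}$.

For the second claim, evaluate the three inequalities at the $e_{v_i}$ and sum over $i$. During flow $\phi\ge0$, so $\dot{\cV}\le-\lambda_f\cV$. At a reset $\phi\le0$, so
\[
\cV^+\le\lambda_j\cV,\qquad \phi^+\ge\epsilon\cV^+.
\]
If $\cV^+=0$, the error remains zero and the resets stop. Otherwise the ratio $\phi/\cV$ restarts at a value of at least $\epsilon$. During flow $|\phi|$, $|\dot\phi|$ and $|\dot{\cV}|$ are bounded by fixed multiples of $\cV$. So the derivative of the ratio is bounded by a constant $c>0$ that depends only on $N$, $P$ and $F$. The next reset therefore comes at least $\epsilon/c$ later. Finally $V(e(t))\le\cV(t)$ by convexity, which gives \eqref{eq:decay}.
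\end{proof}

\section{Numerical Example}\label{sec:example}

The base observer in \cite[Section 4]{source} has
\[
N=\begin{bmatrix}-1.2926&-1&-1.3638\\-0.2346&-1&0.0076\\-0.3638&-2&-2.9830\end{bmatrix},\qquad
EC=\begin{bmatrix}-1&0&1\\0&0&1\\0&0&1\end{bmatrix}.
\]
Thus $n=3$, $r=2$, and $\cK$ is spanned by $z=(0,1,0)^T$. Since $|\det[z\ \ Nz\ \ N^2z]|=1.7106\ne0$, the matrix $N$ is cyclic and no proper invariant subspace contains $z$. The pair is therefore in general position. The eigenvalues are approximately $-0.956\pm0.269\mathrm i$ and $-3.364$, which gives $\sigma_1=\sigma_2\approx1.911$ and $\bar\sigma\approx3.517$.

The only profile is $(0,\lambda_j,1)$, and it is flat. By Theorems \ref{th:main} and \ref{th:half}, the inequalities \eqref{eq:lmi} are feasible if and only if
\[
\lambda_f<\min\Big\{\sigma_1+\frac{\rho\lambda_j}{2},\ \ \bar\sigma+\frac{\rho(2\lambda_j-1)}{3}\Big\}.
\]
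By Remark \ref{rem:benchmark} and Theorem \ref{th:sum}, replacing \eqref{eq:c} with \eqref{eq:weak} enlarges this region to exactly
\[
\lambda_f<\min\Big\{\sigma_1+\rho\lambda_j,\ \ \bar\sigma+\frac{\rho(3\lambda_j-1)}{3}\Big\}.
\]

The design in \cite{source}, which was selected by simulated performance, has $\lambda_j=0.8$, $\rho=1$ and $\lambda_f=1.1$. For these values of $\lambda_j$ and $\rho$, the two limits above are approximately $2.311$ and $2.711$. When $\rho$ is free, arbitrary rates are available exactly for $\lambda_j>1/2$ under \eqref{eq:c}, and for $\lambda_j>1/3$ under \eqref{eq:weak}.

The two slowest eigenvalues are simple and $2>\min\{r,n/2\}$, so the second part of Theorem \ref{th:silent} applies. For every solution of \eqref{eq:lmi} and every polytope close enough to a centered ball, the all-vertex R-UIO for this plant coincides with the C-UIO for all time. The simulations in \cite{source} do not meet this situation, because their polytope is a segment.

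\section{Conclusion}\label{sec:conclusion}

The well-posedness inequality of the R-UIO restricts the decay rates that can be certified around a given base observer. With a reset that reads one output error, it keeps the rate below the mean rate of the base modes, and this bound is exact for observable pairs. For pairs in general position and rates at least that of the fastest base mode, its exact effect is to replace $r$ by $\lfloor r/2\rfloor$ in one term of the feasibility condition. A weaker inequality and a summed vertex law recover every rate that the first two LMIs allow, with a positive dwell time. One case is not fully resolved. For $r\ge2$, a prescribed $C_r$ in general position and $\lambda_f<\sigma_n$, Theorem \ref{th:main} gives an outer bound and Theorem \ref{th:half} an inner bound, and it remains to decide which of the non-flat profiles that $C_r$ can realize.

\end{document}
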